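\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HK}{\mathcal{H}_k}
\newcommand{\Mf}{\mathcal{M}_f}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Cont}[1]{\mathscr{C}_{#1}}
\newcommand{\ip}[2]{\langle #1 \,|\, #2 \rangle}
\newcommand{\nk}[1]{\| #1 \|_k}
\setlist[enumerate]{label=(\roman*),noitemsep}

\title{Kernel Metrics and Narrow Convergence:\\
A Short Proof of the Corrected Metrisation Theorem}
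\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded continuous kernel $k$ on a locally compact Hausdorff space defines a semi-metric $d_k$ on probability measures. Simon-Gabriel and Sch\"olkopf stated that a bounded kernel metrises weak convergence if and only if it is continuous and characteristic. This is now known to be false. Its published correction consists of two theorems, one for compact spaces and one for kernels that vanish at infinity. We address two questions.
\begin{enumerate}[label=(\Roman*),leftmargin=5em]
\item Which condition is missing from the original statement?
\item Can one short argument replace the proofs of both corrected theorems?
\end{enumerate}
The missing condition is that every signed measure of mass one integrates some function of the reproducing kernel Hilbert space to more than that function's upper limit at infinity. With this addition, the equivalence holds for every bounded kernel on every locally compact Hausdorff space. The proof uses a finite-dimensional projection, a Fatou inequality and one separating hyperplane. Both corrected theorems follow at once.
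\end{abstract}

\section{Introduction}

Kernel mean embeddings represent probability measures by vectors in a reproducing kernel Hilbert space (RKHS) $\HK$. The resulting distance $d_k$, also called maximum mean discrepancy, is easy to estimate from samples. To interpret it, one would like to know when convergence for $d_k$ is the same as narrow (or weak) convergence.

The metrisation theorem of \citet[Section~7.5]{sgs16}, published as Theorem~12 of \citet{sgs18}, asserts that for bounded kernels on locally compact Hausdorff spaces this happens exactly when $k$ is continuous and characteristic.\footnote{The other principal result of that paper is the duality between universal and characteristic kernels. It is a direct instance of the Hahn--Banach theorem: $\HK$ is dense in a locally convex space that contains it continuously iff no non-zero continuous linear form vanishes on $\HK$, that is, iff the embedding of the dual is injective. We have nothing to simplify there, and do not use it.} \emph{That assertion cannot be proved as printed, because its ``if'' part is false.} \citet{sbsm23} refuted it and proved two replacements. On a compact space the assertion is true. On a non-compact space, and provided all functions in $\HK$ are continuous and vanish at infinity, it becomes true when ``characteristic'' is strengthened to ``integrally strictly positive definite''. Theirs are the simplest proofs of these results that we know.

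We show that the proof gets simpler if one returns to the generality of the original statement. Theorem~\ref{theo:main} says that a bounded kernel metrises narrow convergence if and only if (iff) it is continuous, characteristic, and
\begin{equation}\label{eq:inf}
\text{for every signed measure $\mu$ of mass $1$, some $f \in \HK$ has} \quad \int f \, d\mu \;>\; \limsup_{x \to \infty} f(x) . \tag{$\ast$}
\end{equation}
The upper limit equals $-\infty$ in the first setting of \citet{sbsm23} and $0$ in the second. Substituting these two values gives their two theorems.

The idea is to test measures against RKHS functions, shifted by a constant, that are non-negative outside a compact set. When mass escapes to infinity, the integral of such a function can only drop. So if every non-zero signed measure gives one of these functions a negative integral, no escape goes unnoticed. If some non-zero signed measure does not, a separation argument yields far-away positive measures that imitate it, and metrisation fails.

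Section~\ref{sec:def} sets up notation, and Section~\ref{sec:topo} contains the counterexample, the theorem and all proofs. Section~\ref{sec:concl} compares the argument with earlier ones and credits the ideas that it borrows. Appendix~\ref{sec:background} states the three textbook facts (B1)--(B3) on which it rests.

\section{Definitions and Notations}\label{sec:def}

\paragraph{Input space and functions.}
$\X$ is a non-empty locally compact Hausdorff space, with no countability or paracompactness assumption. $\Cont{b}$, $\Cont{0}$ and $\Cont{c}$ consist of the continuous real functions that are bounded, vanish at infinity, and have compact support respectively. For $u \in \Cont{b}$ we put
\[
\limsup_{x \to \infty} u(x) := \inf_{K \text{ compact}} \ \sup_{x \notin K} u(x), \qquad \sup \emptyset := -\infty .
\]

\paragraph{Measures.}
$\Mf$ is the space of finite, real, signed, regular Borel measures, and $\Prob$ is its subset of probability measures. We write $\mu(u) := \int u \, d\mu$, call $\mu(\X)$ the \emph{mass} of $\mu$, and denote the Jordan decomposition by $\mu = \mu_+ - \mu_-$. A net $\mu_\alpha$ converges to $\mu$ \emph{narrowly} (resp.\ \emph{vaguely}) if $\mu_\alpha(u) \to \mu(u)$ for all $u \in \Cont{b}$ (resp.\ $u \in \Cont{c}$).

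\paragraph{Kernels and embeddings.}
A kernel $k$ is a positive definite function on $\X \times \X$. We put $\varphi(x) := k(\cdot,x)$, so that $f(x) = \ip{f}{\varphi(x)}$ for $f \in \HK$. The identities
\[
k(x,y) = \ip{\varphi(y)}{\varphi(x)}, \qquad \nk{\varphi(x) - \varphi(y)}^2 = k(x,x) - k(x,y) - k(y,x) + k(y,y)
\]
show that $k$ is continuous iff $\varphi$ is. The \emph{embedding} of $\mu \in \Mf$, when it exists, is the vector $\Phi_k(\mu) \in \HK$ such that
\begin{equation}\label{eq:emb}
\ip{f}{\Phi_k(\mu)} = \mu(f) \qquad \text{for all } f \in \HK .
\end{equation}
In particular $\Phi_k(\delta_x) = \varphi(x)$. If $k$ is bounded and continuous, then $\HK \subset \Cont{b}$ and $\|f\|_\infty \leq M \nk{f}$, where $M := \sup_x \nk{\varphi(x)}$. Every $\mu \in \Mf$ is then a continuous linear form on $\HK$, and so has an embedding.

We put $d_k(\mu,\nu) := \nk{\Phi_k(\mu) - \Phi_k(\nu)}$. The kernel \emph{metrises the narrow topology} if $d_k$ is defined on all of $\Prob$ and induces the narrow topology there. It is \emph{characteristic} if $\Phi_k$ is injective on $\Prob$, and \emph{integrally strictly positive definite} ($\int$s.p.d.) if $\Phi_k$ is injective on $\Mf$. By the Jordan decomposition, $k$ is characteristic iff $\Phi_k(\mu) \neq 0$ for every non-zero $\mu$ of mass $0$.

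\paragraph{Complex kernels.}
We use the notation of real kernels, but Proposition~\ref{prop:cont} to Corollary~\ref{cor:known} cover complex ones too. After the above equivalence between the continuity of $k$ and of $\varphi$, regard $\HK$ as a real Hilbert space with inner product $\operatorname{Re}\ip{\cdot}{\cdot}$. Read $\operatorname{Re} f$ wherever $f \in \HK$ is used as a function on $\X$, as in \eqref{eq:inf} and \eqref{eq:emb}. Measures remain real, $\Phi_k$ and $d_k$ are unchanged, and the proofs apply word for word.

\section{Kernel Topology and Narrow Topology}\label{sec:topo}

Metrisation consists of two implications, which we treat in turn.
\begin{enumerate}[label=(Q\arabic*),leftmargin=4em]
\item Does narrow convergence in $\Prob$ imply convergence for $d_k$?
\item Does convergence for $d_k$ in $\Prob$ imply narrow convergence?
\end{enumerate}

\subsection{When is the Embedding Narrowly Continuous?}

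The answer to (Q1) is well known. The following proof avoids product measures.

\begin{proposition}\label{prop:cont}
For a bounded kernel $k$, the map $\Phi_k : \Prob \to \HK$ is defined and narrowly continuous iff $k$ is continuous.
\end{proposition}

\begin{proof}
The map $x \mapsto \delta_x$ is narrowly continuous. So if $\Phi_k$ is continuous, so are $\varphi$ and $k$.

Conversely, let $k$ be continuous, let $P_\alpha \to P$ narrowly and let $\epsilon > 0$. Choose a compact $K$ with $P(\X \setminus K) \leq \epsilon$. Let $\pi$ be the orthogonal projection onto the span of a finite $\epsilon$-net of the compact set $\varphi(K)$. The function $r(x) := \nk{(I-\pi)\varphi(x)}$ lies in $\Cont{b}$, and $P(r) \leq (1+M)\epsilon$. For $Q \in \Prob$ and $\nk{f} \leq 1$, Equation~\eqref{eq:emb} gives $\ip{f}{(I-\pi)\Phi_k(Q)} = \int \ip{f}{(I-\pi)\varphi(x)} \, dQ(x) \leq Q(r)$. Hence
\[
d_k(P_\alpha,P) \;\leq\; \nk{\pi \Phi_k(P_\alpha - P)} + P_\alpha(r) + P(r) .
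\]
In an orthonormal basis $(e_i)$ of the range of $\pi$, the vector in the first term has finitely many coordinates $(P_\alpha - P)(e_i)$, and each tends to $0$. Thus $\limsup_\alpha d_k(P_\alpha,P) \leq 2(1+M)\epsilon$.
\end{proof}

\subsection{Is Being Characteristic Enough?}

It is not, and neither is being $\int$s.p.d. The following is a discrete instance of the counterexamples of \citet{sbsm23}. \citet{lin26} gives a similar one.

\begin{example}\label{ex:counter}
On the discrete space $\X = \N$, put $a_0 := 0$ and $a_n := 1/n$ for $n \geq 1$. The kernel $k(m,n) := 1 + a_n^2 \mathbf{1}_{m=n}$ is bounded and continuous. It is $\int$s.p.d., because
\[
\nk{\Phi_k(\mu)}^2 = \mu(\N)^2 + \sum_{n \geq 1} \frac{\mu(\{n\})^2}{n^2}
\]
vanishes only for $\mu = 0$. Yet $d_k(\delta_n,\delta_0) = 1/n \to 0$, while $\delta_n$ does not converge narrowly to $\delta_0$.
\end{example}

The example also locates the gap in the argument of \citet{sgs16}, which identifies the limit of a net on $\HK$ with its vague limit. Here these limits are $\delta_0$ and $0$. What does hold in general is an inequality between the two limits, on the following functions.

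\begin{definition}[Witness]
A \emph{witness} for $\mu \in \Mf$ is a function $h = f + c$, with $f \in \HK$ and $c \in \R$, such that $h \geq 0$ outside some compact set and $\mu(h) < 0$.
\end{definition}

\begin{lemma}\label{lem:witness}
A bounded continuous kernel is characteristic and satisfies \eqref{eq:inf} iff every non-zero $\mu \in \Mf$ has a witness.
\end{lemma}

\begin{proof}
Up to a positive factor, $\mu$ has mass $-1$, $0$ or $1$. For mass $-1$, the constant $1$ is a witness. For mass $0$, we have $\mu(f+c) = \mu(f)$, and $f + c \geq 0$ for large $c$; so a witness exists iff $\Phi_k(\mu) \neq 0$. For mass $1$, the function $c - f$ is a witness iff $f \leq c$ outside a compact set and $c < \mu(f)$. Such a $c$ exists iff $\limsup_{x \to \infty} f(x) < \mu(f)$.
\end{proof}

\subsection{Which Kernels Metrise the Narrow Topology?}

\begin{theorem}[Metrisation]\label{theo:main}
Let $k$ be a bounded kernel on a locally compact Hausdorff space. Then $k$ metrises the narrow topology on $\Prob$ iff it is continuous, characteristic and satisfies \eqref{eq:inf}.
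\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cont} and Lemma~\ref{lem:witness}, we may assume that $k$ is continuous, and must show that (Q2) has a positive answer iff every non-zero measure has a witness.

\medskip\noindent\emph{Witnesses are sufficient.}
Let $d_k(P_\alpha,P) \to 0$. The net lies in the vaguely compact set of positive measures of mass at most $1$ (B2). Let $Q$ be the vague limit of any convergent subnet $(P_\beta)$. If $u \in \Cont{b}$ is non-negative outside a compact set $K$, then
\begin{equation}\label{eq:fatou}
\liminf_\beta P_\beta(u) \;\geq\; Q(u) .
\end{equation}
Indeed, given $\epsilon > 0$, enlarge $K$ so that $Q(\X \setminus K) \leq \epsilon$, and take $\chi \in \Cont{c}$ with $\mathbf{1}_K \leq \chi \leq 1$ (B1). Then $P_\beta(u) \geq P_\beta(\chi u) \to Q(\chi u) \geq Q(u) - \epsilon \|u\|_\infty$.

For $h = f + c$, Equation~\eqref{eq:emb} gives $P_\beta(h) \to P(h)$. So \eqref{eq:fatou} shows that $P - Q$ has no witness, whence $Q = P$. By compactness the whole net converges vaguely to $P$, and \eqref{eq:fatou} applies to it. Taking $u = \|g\|_\infty \pm g$ gives $P_\alpha(g) \to P(g)$ for every $g \in \Cont{b}$.

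\medskip\noindent\emph{Witnesses are necessary.}
Let $\mu \neq 0$ have no witness. Since the constant $1$ is not a witness, $m := \mu_+(\X) \geq \mu_-(\X)$, and so $m > 0$. Choose $g \in \Cont{c}$ with $\mu(g) \neq 0$ (B2), and let $K$ be its support. Define the linear map
\[
\Psi : \Mf \to \HK \oplus \R, \quad \Psi(\nu) := (\Phi_k(\nu), \nu(\X)), \qquad \text{so that} \quad \ip{(f,c)}{\Psi(\nu)} = \nu(f+c) .
\]
Let $N$ be the convex cone of measures $\nu \geq 0$ in $\Mf$ with $\nu(K) = 0$. Then $\Psi(\mu)$ lies in the closure of $\Psi(N)$. Otherwise (B3) would give $(f,c)$ with $\mu(f+c) < 0 \leq \nu(f+c)$ for all $\nu \in N$, and taking $\nu = \delta_x$ with $x \notin K$ would show that $f + c$ is a witness.

So there are $\nu_n \in N$ with $\Psi(\mu_- + \nu_n) \to \Psi(\mu_+)$. In particular, the mass $m_n$ of $\mu_- + \nu_n$ tends to $m$. The probability measures $P_n := (\mu_- + \nu_n)/m_n$, defined for large $n$, therefore converge for $d_k$ to $P := \mu_+/m$. They do not converge narrowly to $P$, because
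\[
P_n(g) = \frac{\mu_-(g)}{m_n} \;\longrightarrow\; \frac{\mu_-(g)}{m} \;\neq\; \frac{\mu_+(g)}{m} = P(g) . \qedhere
\]
\end{proof}

We now read off Theorems~7 and~9 of \citet{sbsm23}.

\begin{corollary}\label{cor:known}
Let $k$ be a bounded kernel.
\begin{enumerate}
\item If $\X$ is compact, then $k$ metrises the narrow topology iff it is continuous and characteristic.
\item If $\X$ is not compact and $\HK \subset \Cont{0}$, then $k$ metrises the narrow topology iff it is continuous and $\int$s.p.d.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the upper limit in \eqref{eq:inf} is $-\infty$, so \eqref{eq:inf} always holds. In (ii) it is $0$, so \eqref{eq:inf} says that $\Phi_k(\mu) \neq 0$ whenever $\mu$ has non-zero mass. Being characteristic says the same of the non-zero measures of mass $0$.
\end{proof}

In (ii), boundedness is automatic by the uniform boundedness principle. If $k$ is $c_0$-universal, meaning that $\HK$ is a dense subspace of $\Cont{0}$, then it is $\int$s.p.d.\ by (B2). So continuous $c_0$-universal kernels do metrise the narrow topology, as the original statement also asserted.

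Condition \eqref{eq:inf} can be checked in cases that Corollary~\ref{cor:known} leaves undecided.

\begin{example}
Let $\X$ be non-compact, and let $k_0$ be a real, continuous, characteristic kernel with $\HH_{k_0} \subset \Cont{0}$. Suppose that $\Phi_{k_0}(\nu) = 0$ for some $\nu$ of mass $1$. Given $u \in \Cont{b}$, put $k(x,y) := k_0(x,y) + u(x)u(y)$. Then $\HK = \HH_{k_0} + \R u$ \citep{aronszajn50}, so $k$ is characteristic. Any $\mu \neq \nu$ of mass $1$ has $\Phi_{k_0}(\mu) = \Phi_{k_0}(\mu - \nu) \neq 0$, and thus meets \eqref{eq:inf} with a function from $\HH_{k_0}$. For $\mu = \nu$, such functions contribute nothing to either side of \eqref{eq:inf}. Hence $k$ metrises the narrow topology iff
\[
\nu(u) \notin \Big[ \liminf_{x \to \infty} u(x), \ \limsup_{x \to \infty} u(x) \Big] .
\]
Example~\ref{ex:counter} is of this form, with $\nu = \delta_0$ and $u = 1$.
\end{example}

\section{Conclusion}\label{sec:concl}

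\paragraph{Comparison with Earlier Proofs.}
The metrisation question goes back to \citet{guilbart78}. Sufficient conditions were given by \citet{sriperumbudur10} on compact metric spaces and on $\R^d$, and by \citet{sriperumbudur16} for continuous $c_0$-universal kernels on locally compact Polish spaces. The closest work is that of \citet{sbsm23}, to whom both the refutation of the original claim and Corollary~\ref{cor:known} are due. The recent notes of \citet{lin26} quote their criterion and stress that it does not cover general kernels on non-compact spaces. We have not found Theorem~\ref{theo:main} in the literature.

Table~\ref{tab:compare} sets the two proofs side by side. The largest saving is in the necessity part, where no points have to be chosen and no kernel values estimated. In addition, the compact case needs no argument of its own, and no theorem on universal kernels or on product measures is imported. In exchange, we use the vague compactness of sub-probability measures and the projection onto a closed convex cone.

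\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.17\linewidth}p{0.47\linewidth}p{0.25\linewidth}}
\toprule
Step & \citet{sbsm23}, arXiv text & This paper \\
\midrule
(Q1) & Narrow continuity of product measures, cited from \citet{berg84} & One finite-rank projection \\
(Q2), sufficiency & Duality of universal and characteristic kernels; two cited results on equicontinuity; cited equality of the vague and narrow topologies on $\Prob$ & Vague compactness and Inequality~\eqref{eq:fatou} \\
(Q2), necessity & A lemma on compact neighbourhoods; a lemma that builds nearly orthogonal points by induction and averages them; two cases; the portmanteau theorem & One separating hyperplane \\
Compact $\X$ & Reduction to $k+1$, by a cited theorem on characteristic kernels & Same proof \\
$\HK \not\subset \Cont{0}$ & Counterexamples and a sufficient condition & Same proof \\
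\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

Several ideas are borrowed. Proposition~\ref{prop:cont} is stated by \citet{sgs16}, and finite-dimensional truncation is a standard device for vector integrals. Their attempted proof also passes to a vague limit point. Comparing $\mu_+$ with $\mu_-$ plus some far-away mass is the idea of \citet{sbsm23}. We obtain that mass from the separation argument behind the lemmas of Farkas and Mazur, instead of constructing it. One-sided bounds by RKHS functions serve as sufficient conditions for tightness in \citet{gorham17} and \citet{barp24}. More broadly, deducing the convergence of positive functionals from their behaviour on a subspace is the theme of Korovkin theory \citep{altomare10}.

\paragraph{Future Work.}
Proposition~\ref{prop:cont} does not use local compactness, but both halves of the proof of Theorem~\ref{theo:main} do, through their supply of compactly supported functions. On an infinite-dimensional Banach space, a continuous function that is non-negative outside a compact set is non-negative everywhere, so no probability measure has a witness. An equally explicit criterion on general Polish spaces would thus need another class of test functions, and we make no claim about that case.

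\appendix

\section{Background Material}\label{sec:background}

Apart from elementary measure and Hilbert space theory, Theorem~\ref{theo:main} relies on the following facts. For the first two, see \citet[Chapters~4, 5 and~7]{folland99}.

\begin{enumerate}[label=(B\arabic*),leftmargin=3.5em,itemsep=1ex]
\item \emph{Urysohn's lemma.} For every compact $K \subset \X$ there is $\chi \in \Cont{c}$ with $\mathbf{1}_K \leq \chi \leq 1$.

\item \emph{Riesz--Markov--Kakutani and Banach--Alaoglu.} $\Mf$ is the dual of $\Cont{0}$, in which $\Cont{c}$ is dense. Hence a measure that vanishes on $\Cont{c}$ is zero. The positive measures of mass at most $1$ form a weak-star closed subset of the dual unit ball, and hence a vaguely compact set.

\item \emph{Separation from a cone.} Let $C \ni 0$ be a closed convex cone in a real Hilbert space, and let $z \notin C$. Then there is a vector $w$ with $\ip{w}{z} < 0 \leq \ip{w}{y}$ for all $y \in C$. One may take $w = p - z$, where $p$ is the point of $C$ nearest to $z$.
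\end{enumerate}

\end{document}
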